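# Residual certificates for high-dimensional stochastic optimal control: the loss exponent is set by the Gaussian width of the action set

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which residual losses certify a physics-informed actor-critic solution of a uniformly elliptic control problem with controlled volatility. The classical Aleksandrov–Krylov estimate requires an $L^p$ loss with $p$ proportional to the state dimension. We prove that every $p>(1+3\gamma_2)^2$ suffices for an $L^p$ error bound in every dimension, where $\gamma_2$ is Talagrand's chaining functional of the action set. The covariances may depend nonlinearly on the action and need not commute. If they do not depend on the state, the constant is also dimension-free. The order $1+\gamma_2^2$ is optimal for every action set: below it there are problems in which the loss tends to zero while the critic converges to an arbitrary smooth subsolution. For Euclidean action sets, the worst-case exponent is therefore comparable to one plus the squared Gaussian width. For diagonal covariances we also determine the exponent of each individual problem, up to a factor depending only on the ellipticity ratio.

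*Keywords:* Stochastic optimal control, Physics-informed neural networks, Controlled volatility, Krylov's estimate, Generic chaining

## 1. Introduction

Physics-informed neural networks (PINNs) solve a partial differential equation by making its residual small at randomly sampled points (Sirignano and Spiliopoulos, 2018, Raissi et al., 2019). Dupret and Hainaut (2026) adapt this idea to continuous-time control problems whose Hamiltonian cannot be minimized in closed form. Their GPI-PINN algorithm trains a critic on the mean-square Hamilton–Jacobi–Bellman (HJB) residual and an actor on the average Hamiltonian. The action may enter the volatility nonlinearly. Their convergence theorem uses stopping tests imposed at every point, whereas the implementation checks averages. It is then natural to ask when a small averaged residual proves anything in high dimension.

The difficulty is that a controller who chooses the volatility can hold the state in a set of very small volume, where the critic may be wrong at little cost in loss. Krylov's estimate rules this out if the residual is measured in $L^{n+1}$, with $n$ the state dimension. However, checking a bounded residual at $M$ random points controls this norm only up to an error of order $M^{-1/(n+1)}$. The curse of dimensionality thus returns at the validation stage.

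We show that the relevant quantity is the information that the action can carry about the state. Let $p_*$ be the critical exponent above which the $L^p$ loss forces convergence. For a compact action set $\mathbb U\subset\mathbb R^m$ of diameter at most one, we prove

$$\sup p_*\ \asymp\ 1+\mathsf w(\mathbb U)^2,\qquad \mathsf w(\mathbb U):=\mathbb E\max_{u\in\mathbb U}u^\top Z,\quad Z\sim\mathcal N(0,I_m),\tag{1.1}$$

with absolute constants. The supremum runs over all state dimensions and all problems whose covariance lies between $I$ and $2I$ and is 1-Lipschitz in the action for the operator norm.

There are three contributions. The first is an Aleksandrov–Krylov estimate whose exponent does not depend on the state dimension. The second is a converse, showing that below an explicit exponent every smooth subsolution is a limit of critics with vanishing loss. The third is the matching of these bounds, in the worst case for every metric action space and problem by problem for diagonal covariances. Section 2 sets up the problem and reviews earlier work. Section 3 states the results, and Section 4 derives a validation test for trained networks. Sections 5 and 6 give examples, Section 7 concludes, and the Appendix contains the main proofs.

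## 2. Stochastic optimal control

Let $\mathbb X=\mathbb R^n/\mathbb Z^n$ and $Q=[0,T]\times\mathbb X$, and let $\mathbb U$ be a compact metric space. We write $\|\cdot\|_p$ for the $L^p$ norm under the uniform probability on $Q$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm on the space $\mathcal S_n$ of symmetric matrices. The value function is

$$V(t,x)=\inf\ \mathbb E\Big[\phi(X_T)+\int_t^T\ell(\tau,X_\tau,u_\tau)\,d\tau\Big],\qquad dX_\tau=f(\tau,X_\tau,u_\tau)\,d\tau+\sigma(\tau,X_\tau,u_\tau)\,dW_\tau,\tag{2.1}$$

with $X_t=x$. The infimum is over progressively measurable $\mathbb U$-valued controls on arbitrary filtered probability spaces. The functions $f,\sigma,\ell$ are continuous, $f$ and $\sigma$ are uniformly Lipschitz in $x$, and $\phi\in C^2(\mathbb X)$. With $a=\sigma\sigma^\top$ and $\lambda>0$, we assume

$$\lambda I\le a\le\Lambda I,\qquad |f|\le B,\qquad \|a(t,x,u)-a(t,y,u)\|\le L|x-y|.\tag{2.2}$$

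The Hamiltonians are

$$\mathcal H(t,x,\xi,A,u)=\ell+\xi^\top f+\tfrac12\operatorname{Tr}(aA),\qquad H(t,x,\xi,A)=\min_{u\in\mathbb U}\mathcal H(t,x,\xi,A,u).$$

A *critic* is a function $v\in C^{1,2}(Q)$, and an *actor* is a Borel map $u:Q\to\mathbb U$. The closed-loop equation of an actor has weak solutions (Krylov, 1980, Section 2.6), and $V^u(t,x)$ denotes the supremum of their costs. The norm of a possibly nonmeasurable function means the infimum of the norms of its measurable majorants.

The critic's residual and the actor's gap are

$$R=v_t+\mathcal H(\cdot,v_x,v_{xx},u),\qquad \Gamma=\mathcal H(\cdot,v_x,v_{xx},u)-H(\cdot,v_x,v_{xx})\ge0 .$$

In GPI-PINN with uniform sampling, $\|R\|_2^2$ is the interior part of the critic's loss, and $\|\Gamma\|_1$ is the excess of the actor's loss over its infimum. We study

$$\mathcal E_p(v,u)=T\,\big\||R|+\Gamma\big\|_p+\sup_{\mathbb X}|v(T,\cdot)-\phi| .\tag{2.3}$$

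The terminal error is measured uniformly because the law of a uniformly elliptic diffusion at a fixed time can be singular (Fabes and Kenig, 1981). This error vanishes for critics of the form $\phi+(T-t)\tilde v$.

**Definition 2.1.** An exponent $p\ge1$ is *certifying* if $\mathcal E_p(v_j,u_j)\to0$ implies $v_j\to V$ in $L^1(Q)$. The *critical exponent* $p_*$ is the infimum of the certifying exponents.

For a bounded Borel function $g\ge0$, put

$$\mathcal Pg(t,x)=\sup\ \mathbb E\int_t^Tg(\tau,X_\tau)\,d\tau ,$$

where the supremum is over all controls and $X_t=x$. The usual verification argument gives the following bound.

**Lemma 2.2.** *With $D=\mathcal P(|R|+\Gamma)+\sup|v(T,\cdot)-\phi|$, one has $v-D\le V\le V^u\le v+D$.*

*Proof.* By Itô's formula, the cost of a control minus $v(t,x)$ equals $\mathbb E[\phi(X_T)-v(T,X_T)]+\mathbb E\int_t^T(v_t+\mathcal H)\,d\tau$. The integrand is at least $R-\Gamma$ for every control, and equals $R$ along the actor. $\square$

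### 2.1. Uncontrolled volatility

**Example 1.** If $f=0$ and $a=I$, then $\mathcal Pg$ is a time integral of the heat semigroup. Hence $\|\mathcal Pg(t,\cdot)\|_{L^p(\mathbb X)}\le T\|g\|_p$ for all $p\ge1$ and all $n$. A bound on $\sup\mathcal Pg$ requires $p>1+n/2$ even here. A dimension-free theory must therefore average the error over the initial state.

#### 2.1.1. Literature review

Error bounds for physics-informed policy iteration are given by Kim et al. (2025). Cipriani and Schmocker (2026) prove $L^2$ stability for control-independent diffusion and for a class of control-dependent diffusions. Wang et al. (2022) show that power nonlinearities in the gradient can force $p$ to grow with $n$. That mechanism involves unbounded drifts and is excluded by (2.2).

### 2.2. Controlled volatility

**Example 2.** Let $\Pi$ be an orthogonal projector of rank $n/2$, let $\Omega$ be skew-symmetric with norm one, and set

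$$a(u)=e^{u\Omega}(I+\Pi)e^{-u\Omega},\qquad u\in[0,1].$$

In general these matrices do not commute and the Hamiltonian has no explicit minimizer. The Cordes condition $(\operatorname{Tr}a)^2>(n-1)\operatorname{Tr}a^2$ fails for $n\ge10$. Nevertheless, Theorem 3.6 gives one certifying exponent for all $n$, $\Pi$ and $\Omega$.

#### 2.2.1. Literature review

Mean-square stability is known under a Cordes condition (Smears and Süli, 2016) and for small perturbations in the Hessian (Zhao and Long, 2026). Outside such regimes, the basic tool is the estimate with exponent $n+1$ of Krylov (1980), whose exponent can be slightly lowered by the method of Fabes and Stroock (1984). Loher et al. (2026) prove a kinetic version.

Sharp elliptic exponents were obtained in the plane by Astala et al. (2006) and for dual Gårding cones by Kuo and Trudinger (2007). Chen et al. (2026) and Hung and Wu (2026) prove Pucci's conjecture, and the former also find the exact exponent for the class $\lambda I\le a\le\Lambda I$. These are supremum estimates for classes defined by eigenvalues, with exponents at least $n/2$. Section 5 shows that eigenvalues cannot determine even the order of $p_*$.

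Our proofs use several known ideas. Differentiating a Bellman function along the heat flow is a technique from harmonic analysis (Petermichl and Volberg, 2002), and the energy identity for Fokker–Planck equations is classical (Bogachev et al., 2015). Touchette and Lloyd (2000) bound the entropy that feedback can remove by the information it uses. A linear analogue of our $\log N$ bound is the $\sqrt{\log N}$ maximal multiplier theorem of Grafakos et al. (2006). The passage from martingale variation to strongly concave functions is due to Pisier (1975). The counterexamples use staircase laminates (Faraco, 2003, Conti et al., 2005), as do those of Chen et al. (2026). Chaining and its converse are taken from Talagrand (1987, 2014).

## 3. Residual certificates under controlled volatility

Let $\Sigma=\{a(\cdot,\cdot,u):u\in\mathbb U\}$ be the set of available covariance fields, with distance $d(a,a')=\lambda^{-1}\sup_Q\|a-a'\|$. For a metric space $(\mathbb Y,d)$, Talagrand's functional is

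$$\gamma_2(\mathbb Y)=\inf\ \sup_{y\in\mathbb Y}\ \sum_{k\ge0}2^{k/2}d(y,T_k),$$

where the infimum is over subsets $T_k\subset\mathbb Y$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$.

When $a$ depends on $u$ only, we also use the *martingale variation* of the convex hull $\mathcal C$ of $\Sigma\subset\mathcal S_n$:

$$\mathcal V=\sup\ \mathbb E\sum_k\|h_k\|^2 .\tag{3.1}$$

The supremum is over finite *dyadic martingales* $Y_{k+1}=Y_k+\varepsilon_{k+1}h_k$ with values in $\mathcal C$. Here $Y_0$ is deterministic, the $\varepsilon_k$ are independent fair signs, and $h_k$ depends on $\varepsilon_1,\dots,\varepsilon_k$. Orthogonality of the increments in the Frobenius norm shows that $\mathcal V<\infty$.

### 3.1. Above the critical exponent

**Definition 3.1.** Let $F=\{a_1,\dots,a_N\}$ be a finite family of covariance fields. Let $U\ge0$ be a function on the simplex of probability vectors $\pi\in\mathbb R^N$, of class $C^2$ on each open face. Consider vectors $\zeta_1,\dots,\zeta_N\in\mathbb R^n$ with $\sum_j\zeta_j=0$ and with $\zeta_j=0$ whenever $\pi_j=0$. Put $\zeta^l=(\zeta_1^l,\dots,\zeta_N^l)$ and

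$$\mathcal D_U(\pi,\zeta)=-\sum_{l=1}^nU''(\pi)[\zeta^l,\zeta^l].$$

We call $U$ an *entropy* for $F$ if there is $c\in[1/\lambda,2/\lambda]$ such that

$$c\,\theta^\top\sum_ja_j(t,x)(\pi_j\theta+\zeta_j)\ \ge\ |\theta|^2-\mathcal D_U(\pi,\zeta)\tag{3.2}$$

for all such $\pi,\zeta$, all $\theta\in\mathbb R^n$ and all $(t,x)\in Q$. The *capacity* of the problem is

$$\mathcal I=\sup_{F\subset\Sigma\text{ finite}}\ \inf_{U\text{ entropy for }F}\ \sup_\pi U(\pi).$$

In the proof, $\pi$ is the conditional law of the action given a noisy observation of the state, $\zeta$ is its gradient, and $\theta$ is the gradient of the logarithm of the observed density. Inequality (3.2) says that the controller can concentrate this density only as fast as the observation reveals the action.

**Theorem 3.2.** *Let $p>(1+\sqrt{\mathcal I})^2$, and choose $\delta\in(0,1)$ with $\sqrt{\mathcal I}<(1-\delta)(\sqrt p-1)$. For every bounded Borel $g\ge0$,*

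$$\sup_t\|\mathcal Pg(t,\cdot)\|_{L^p(\mathbb X)}\le C_*T\|g\|_p,\qquad C_*=\frac1\delta\exp\Big(\frac{2(B^2+C_nL^2)T}{\delta\lambda(p-1)}\Big),\tag{3.3}$$

*where $C_n$ depends only on $n$. In particular, $C_*$ is independent of $n$ when $a$ does not depend on $x$. If also $p>1+n/2$, then $\sup_Q\mathcal Pg\le C\|g\|_p$ with $C$ independent of $g$.*

The proof is in Appendix 8.1. The next result, proved in Appendix 8.2, bounds the capacity.

**Proposition 3.3.**

1. *One always has $\mathcal I\le9\gamma_2(\Sigma)^2$.*
2. *If $\Sigma$ lies in the convex hull of $N$ fields with values between $\lambda I$ and $\Lambda I$, then $\mathcal I\le\frac{(\Lambda-\lambda)^2}{4\lambda\Lambda}\log N$.*
3. *If $a$ depends on $u$ only and is block diagonal, with fixed blocks of size at most $\mathsf b$, then $\mathcal I\le\mathsf b\mathcal V/(2\lambda^2)$.*

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, every critic and actor satisfy, for all $t$,*

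$$\|v(t,\cdot)-V(t,\cdot)\|_{L^p(\mathbb X)}\le C_*\mathcal E_p(v,u),\qquad\|V^u(t,\cdot)-V(t,\cdot)\|_{L^p(\mathbb X)}\le2C_*\mathcal E_p(v,u).$$

*If also $p>1+n/2$, both errors are bounded uniformly on $Q$ by a constant times $\mathcal E_p(v,u)$.*

*Proof.* Apply Theorem 3.2 to $g=|R|+\Gamma$ and use Lemma 2.2. $\square$

The constants involve no derivative of the critic and no regularity of the actor.

### 3.2. Below the critical exponent

**Theorem 3.5.** *Suppose that $a$ depends on $u$ only, and let $1<p\le1+\mathcal V/(6\Lambda^2)$. Let $w\in C^{1,2}(Q)$ satisfy*

$$w_t+H(\cdot,w_x,w_{xx})\ge0,\qquad w(T,\cdot)=\phi.$$

*Then there are critics $v_j$ and actors $u_j$ with $v_j(T,\cdot)=\phi$, $\Gamma_j\equiv0$ and $\|R_j\|_p\to0$, such that $v_j\to w$ and $(v_j)_x\to w_x$ uniformly. Consequently $p_*\ge1+\mathcal V/(6\Lambda^2)$.*

The proof is in Appendix 8.3.

The actor can fail as badly as the critic. Add an action $\beta\in[-1,1]$ and take $f=\beta e_1$, $\ell=|\beta|$ and $\phi=0$, so that $V=0$. The function $w=-(T-t)(C+A\cos2\pi x_1)$ satisfies the hypothesis when $C$ is large compared with $A$. For large $j$, the actor $u_j$ chooses $|\beta|=1$ outside the set $\{|w_{x_1}|\le2\}$, whose measure tends to zero as $A\to\infty$. The capacity is finite, by Proposition 3.3 with $\mathsf b=n$, so Theorem 3.2 bounds the time spent in that set. The true cost at time zero, averaged over $x$, is therefore arbitrarily close to $T$. This is the largest possible cost.

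### 3.3. The critical exponent

We can now state the main result, which is proved in Appendix 8.4.

**Theorem 3.6.**

*(a) Let $(\mathbb U,d)$ be a compact metric space of diameter at most one. Let $p^*(\mathbb U)$ be the supremum of $p_*$ over all dimensions $n$ and all problems (2.1) with $I\le a\le2I$ and $\|a(t,x,u)-a(t,x,u')\|\le d(u,u')$. For an absolute constant $c_0>0$,*

$$1+c_0\,\gamma_2(\mathbb U)^2\ \le\ p^*(\mathbb U)\ \le\ \big(1+3\gamma_2(\mathbb U)\big)^2 .$$

*In particular, one exponent works in all dimensions if and only if $\gamma_2(\mathbb U)<\infty$, and (1.1) holds for Euclidean action sets.*

*(b) Suppose that $a$ depends on $u$ only and is block diagonal, with fixed blocks of size at most $\mathsf b$. For every drift and all costs,*

$$1+\frac{\mathcal V}{6\Lambda^2}\ \le\ p_*\ \le\ \Big(1+\sqrt{\frac{\mathsf b\mathcal V}{2\lambda^2}}\Big)^2 .$$

## 4. Neural network implementation

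Corollary 3.4 applies to any architecture with a $C^{1,2}$ critic and to any training method. It also gives a test based on finitely many points. Evaluating $\Gamma$ requires one minimization over $\mathbb U$ at each point.

**Corollary 4.1.** *Let $p$ and $C_*$ be as in Theorem 3.2. Fix a trained pair with $v(T,\cdot)=\phi$ and $|R|+\Gamma\le K$ on $Q$. Let $\hat\varepsilon$ be the maximum of $|R|+\Gamma$ over $M$ fresh independent uniform points. With probability at least $1-\eta$, both $L^p$ errors in Corollary 3.4 are at most*

$$2C_*T\Big[\hat\varepsilon+K\Big(\frac{\log(1/\eta)}M\Big)^{1/p}\Big].$$

*Proof.* Put $g=|R|+\Gamma$ and $\kappa=\log(1/\eta)/M$. We may assume $\kappa<1$. Let $z$ be the smallest number for which $\{g>z\}$ has probability at most $\kappa$. Then $\{g\ge z\}$ has probability at least $\kappa$, so $\hat\varepsilon\ge z$ except with probability at most $(1-\kappa)^M\le\eta$. When $\hat\varepsilon\ge z$, we have $\|g\|_p\le\hat\varepsilon+K\kappa^{1/p}$. $\square$

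The sampling rate $M^{-1/p}$ thus depends on the action set and not on $n$. For $p\ge2$, the original GPI-PINN losses also give a certificate once $K$ is known, since

$$\big\||R|+\Gamma\big\|_p^p\le2K^{p-2}\big(\|R\|_2^2+K\|\Gamma\|_1\big).$$

The failures of Theorem 3.5 occur within network classes too. If $\mathbb U\subset\mathbb R^m$ is convex, mollifying an actor changes $\mathcal E_p$ by arbitrarily little. Every class dense in $C^{1,2}(Q)\times C(Q;\mathbb U)$ therefore contains a sequence with $\mathcal E_p\to0$ whose critics converge to $w$.

## 5. A comparative example

Take $n=2^k-1$, $\lambda=1$, $\Lambda=2$ and $a(u)=\operatorname{diag}(u_1,\dots,u_n)$. We compare two action sets.

For the box $\mathbb U=[1,2]^n$, moving each coordinate once from its midpoint gives $\mathcal V\ge n/4$. Orthogonality of increments gives the reverse inequality. Hence

$$1+\frac n{96}\le p_*\le\Big(1+\sqrt{n/8}\Big)^2 .$$

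Averaging over the initial state does not by itself remove the dimension.

Now require $1\le u_1\le\dots\le u_n\le2$. This set has $n+1$ extreme points, indexed by the position at which the variance jumps. Choose that position uniformly and reveal its binary digits, starting with the leading one. The conditional expectations of $a$ form a dyadic martingale with $k$ steps of norm $1/2$, so $\mathcal V\ge k/4$. Theorem 3.5 and Proposition 3.3(2) give

$$1+\frac{\log_2(n+1)}{96}\le p_*\le\Big(1+\sqrt{\tfrac18\log(n+1)}\Big)^2 .$$

The two problems have the same spectra and action sets of the same dimension. Their critical exponents are of order $n$ and $\log n$. For $n=1023$, the fourth-power loss certifies the second problem, while the eleventh-power loss fails for the first.

## 6. A practical example in mathematical finance

Suppose that the covariance of $n$ risk factors may be any adapted mixture of $N\le1000$ stress scenarios, each between $\lambda I$ and $2\lambda I$ and with arbitrary eigenvectors. Then $\sqrt{\mathcal I}<0.93$, so $p=4$ is certifying for every $n$. With $p=9$ one can take $\delta=1/2$, which gives $C_*=2e^{B^2T/(2\lambda)}$.

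Suppose instead that an agent allocates capital among $m\ge2$ strategies, and that the covariance responds in an arbitrary Lipschitz way. Long-only weights form a simplex, whose Gaussian width is of order $\sqrt{\log m}$. For a fixed Lipschitz constant and fixed ellipticity bounds, the worst-case exponent is of order $\log m$. If long and short positions range over a Euclidean ball, it is of order $m$.

Periodicity is not essential for the occupation estimate in these examples. When $a$ does not depend on $x$, the proof of (8.4) below works on a torus of any period and for any adapted drift bounded by $B$. Letting the period tend to infinity gives, for an initial density $\mu_0$ on $\mathbb R^n$ and $q=p/(p-1)$,

$$\mathbb E\int_0^Tg(t,X_t)\,dt\le C_*T^{1/q}\,\|\mu_0\|_{L^q(\mathbb R^n)}\|g\|_{L^p([0,T]\times\mathbb R^n)} .$$

## 7. Conclusion

The loss exponent needed under controlled volatility is at most of order $1+\gamma_2(\mathbb U)^2$ in every state dimension, and this order is attained on every action set. For diagonal covariances, the martingale variation gives the order for each individual problem. We do not have such a formula for an individual non-commuting family. The results concern the validity of the loss and make no claim about the convergence of gradient descent. They also require uniform ellipticity, which excludes the noiseless inventories in the liquidation model of Dupret and Hainaut (2026).

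## 8. Appendix

### 8.1. Proof of Theorem 3.2

**First part.** We smooth the joint law of the state and the action. Put

$$q=\frac p{p-1},\qquad s=q-1,\qquad\kappa=(1-\delta)(\sqrt p-1)^2,\qquad\alpha=\frac{\sqrt p}{1+\sqrt p}.$$

Start the state at time $t_0$ with law $\mu_0$, and suppose for now that the control takes finitely many values. Let $F=\{a_1,\dots,a_N\}$ be the corresponding fields, and let $j_t$ be the index in use at time $t$. By the choice of $\delta$, the family $F$ has an entropy $U\le(1-\delta)\kappa$. Let $c$ be its constant in (3.2).

Let $k_r(y)=(4\pi r)^{-n/2}e^{-|y|^2/4r}$, and let $\bar k_r$ be its periodization. For $r>0$ define

$$\rho_j(r,t,x)=\mathbb E\big[\bar k_r(x-X_t)\mathbf 1_{\{j_t=j\}}\big],\qquad\rho=\sum_j\rho_j,\qquad\pi_j=\frac{\rho_j}\rho,\qquad\theta=\nabla\log\rho .$$

For fixed $t$, each $\rho_j$ solves $\partial_r\rho_j=\Delta\rho_j$ and is either positive or identically zero. Thus $\pi$ stays in one open face, and $\mathcal D=\mathcal D_U(\pi,\nabla\pi)$ is well defined. Taking $\theta=0$ in (3.2) shows that $\mathcal D\ge0$.

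Set $S=(\delta+U(\pi)/\kappa)^\alpha$, so that $\delta\le S\le1$. We use three functions of $(r,t)$:

$$G=\int_{\mathbb X}\rho^q,\qquad\widehat G=\int_{\mathbb X}\rho^qS,\qquad\mathcal Q=\int_{\mathbb X}\rho^q\big(\mathcal D-(1-\delta)|\theta|^2\big).$$

**Second part.** We bound the growth of $G$ in time by $\mathcal Q$. By Itô's formula, $\rho$ is absolutely continuous in $t$ and

$$\partial_t\rho=\tfrac12\operatorname{div}\Big(\sum_ja_j(t,x)\nabla\rho_j+\rho b\Big),$$

where

$$\rho b=\mathbb E\Big[\big(a(t,X_t,u_t)-a(t,x,u_t)\big)\nabla\bar k_r(x-X_t)-2f(t,X_t,u_t)\,\bar k_r(x-X_t)\Big].$$

We have $|y||\nabla k_r(y)|=\frac{|y|^2}{2r}k_r(y)$ and $\big(\frac{|y|^2}{2r}\big)^2k_r(y)\le4C_nk_{2r}(y)$ for a suitable $C_n$. Assumption (2.2) and the Cauchy–Schwarz inequality give

$$|b|^2\le8B^2+8C_nL^2\,\frac{\rho(2r,t,x)}{\rho(r,t,x)} .$$

The heat flow contracts $L^q$. By Hölder's inequality, $\int\rho^q|b|^2\le8B_1^2G$, where $B_1^2=B^2+C_nL^2$.

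Since $\nabla\rho_j=\rho(\pi_j\theta+\nabla\pi_j)$, an integration by parts yields

$$\frac{2c}{qs}\,\partial_tG=-c\int\rho^q\,\theta^\top\Big(\sum_ja_j(\pi_j\theta+\nabla\pi_j)+b\Big).$$

We apply (3.2), the inequality $c|\theta||b|\le\delta|\theta|^2+c^2|b|^2/(4\delta)$, and $c\le2/\lambda$. This gives

$$\frac{2c}{qs}\,(\partial_tG-\beta G)\le\mathcal Q,\qquad\beta:=\frac{2qsB_1^2}{\delta\lambda}.\tag{8.1}$$

**Third part.** We bound $\mathcal Q$ by the growth of $\widehat G$ under smoothing. The heat equation gives

$$\partial_r\rho^q=\Delta\rho^q-qs\rho^q|\theta|^2,\qquad\partial_r\pi_j=\Delta\pi_j+2\theta^\top\nabla\pi_j .$$

By the chain rule and the identity $(1-\alpha)/\alpha=1/\sqrt p$,

$$\partial_rS=\Delta S+2\theta^\top\nabla S+\frac\alpha\kappa S^{1-1/\alpha}\mathcal D+\frac{|\nabla S|^2}{\sqrt p\,S}.$$

Each of $\int S\Delta\rho^q$ and $\int\rho^q\Delta S$ equals $-q\int\rho^q\theta^\top\nabla S$. Hence

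$$\partial_r\widehat G=\int\rho^q\Big(-qsS|\theta|^2-2s\,\theta^\top\nabla S+\frac{|\nabla S|^2}{\sqrt p\,S}+\frac\alpha\kappa S^{1-1/\alpha}\mathcal D\Big).$$

The sum of the two middle terms is at least $-s^2\sqrt p\,S|\theta|^2$. Moreover $S\le1\le S^{1-1/\alpha}$, and

$$qs+s^2\sqrt p=\frac{p+\sqrt p}{(p-1)^2}=\frac\alpha{(\sqrt p-1)^2}=\frac\alpha\kappa(1-\delta).$$

We conclude that

$$\partial_r\widehat G\ge\frac\alpha\kappa\,\mathcal Q .\tag{8.2}$$

**Fourth part.** Put $\nu=2c\alpha/(qs\kappa)$, $G_\beta=e^{-\beta(t-t_0)}G$ and $\widehat G_\beta=e^{-\beta(t-t_0)}\widehat G$. Inequalities (8.1) and (8.2) combine into

$$\nu\,\partial_tG_\beta\le\partial_r\widehat G_\beta .\tag{8.3}$$

Fix $\varepsilon>0$ and let $r(t)=\varepsilon+(T-t)/\nu$. We integrate (8.3) over the triangle $\{t_0\le t\le T,\ \varepsilon\le r\le r(t)\}$. The right side is integrated in $r$ first, so no time regularity of the control is needed. The left side is bounded there, and Fubini's theorem applies. We obtain

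$$\int_{t_0}^T\big[G_\beta(r(t),t)-G(r(t),t_0)\big]dt\le\int_{t_0}^T\big[\widehat G_\beta(r(t),t)-\widehat G_\beta(\varepsilon,t)\big]dt .$$

Now $\delta G\le\widehat G\le G$ and $\delta^{-1}e^{\beta T}\le C_*^q$, and $G$ is nonincreasing in $r$. Therefore

$$\int_{t_0}^TG(\varepsilon,t)\,dt\le C_*^q\int_0^T\|\bar k_{\tau/\nu}*\mu_0\|_{L^q(\mathbb X)}^q\,d\tau .$$

For continuous $g\ge0$, apply Hölder's inequality to $\iint g\,\rho(\varepsilon,\cdot,\cdot)$ and let $\varepsilon\to0$:

$$\mathbb E\int_{t_0}^Tg(t,X_t)\,dt\le C_*T^{1/p}\|g\|_p\Big(\int_0^T\|\bar k_{\tau/\nu}*\mu_0\|_{L^q(\mathbb X)}^q\,d\tau\Big)^{1/q}.\tag{8.4}$$

If $\mu_0\in L^q$, the right side is at most $C_*T\|g\|_p\|\mu_0\|_{L^q}$. If $\mu_0$ is a point mass, use

$$\|\bar k_r\|_{L^q}^q\le\|\bar k_r\|_\infty^s\le C(1+r^{-ns/2}),$$

which is integrable at zero when $p>1+n/2$. Both resulting bounds are independent of $F$, because $c\in[1/\lambda,2/\lambda]$.

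**Fifth part.** We remove the remaining restrictions. Round an arbitrary control to finer and finer finite nets of $\mathbb U$. The corresponding states converge in $L^2$ by Gronwall's lemma, so both bounds hold for all controls.

For continuous $g$, the functions $x\mapsto\mathbb E\int_{t_0}^Tg(t,X_t)dt$ are equicontinuous over all controls. Given $\varepsilon>0$, we can therefore divide $\mathbb X$ into finitely many cells, each with a control that is $\varepsilon$-optimal for $\mathcal Pg(t_0,\cdot)$ throughout the cell. Place these controls on a product space with an independent initial state of density $\mu_0$. Use the control and the Brownian motion of the cell containing that state. This gives

$$\int\mathcal Pg(t_0,x)\,\mu_0(x)\,dx\le C_*T\|g\|_p\|\mu_0\|_{L^q}+\varepsilon,$$

and (3.3) follows by duality.

The operator $\mathcal P$ commutes with increasing limits, so the estimates extend to bounded lower semicontinuous $g$. Finally, every bounded Borel $g\ge0$ has such majorants with $L^p$ norm arbitrarily close to $\|g\|_p$. $\square$

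### 8.2. Proof of Proposition 3.3

If $\bar a\ge\lambda I$ and $z\in\mathbb R^n$, then $\frac2\lambda\theta^\top(\bar a\theta+z)\ge|\theta|^2-\lambda^{-2}|z|^2$. Hence (3.2) holds with $c=2/\lambda$ whenever

$$\mathcal D_U(\pi,\zeta)\ge\lambda^{-2}\Big|\sum_ja_j\zeta_j\Big|^2 .\tag{8.5}$$

**First part.** Let $\gamma>\gamma_2(\Sigma)$, and choose sets $T_k$ whose chaining sums are at most $\gamma$. Given a finite $F\subset\Sigma$, take $k_0\ge1$ with $2^{2^{k_0}}\ge|F|$ and replace $T_{k_0}$ by $F$. Let $\tau_k(j)$ be a point of $T_k$ nearest to $a_j$.

The *chain* of $j$ consists of the links $e=(k,\tau_{k-1}(j),\tau_k(j))$ for $1\le k\le k_0$. Write $k(e)$ for the level of a link, $A_e=\tau_k(j)-\tau_{k-1}(j)$ for its increment, and $d_e=\lambda^{-1}\sup_Q\|A_e\|$ for its length. There are at most $N_k=2^{3\cdot2^{k-1}}$ links of level $k$. By the triangle inequality, every chain satisfies

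$$\sum_{e\text{ in the chain}}2^{k(e)/2}d_e\le\bar\gamma:=(1+\sqrt2)\gamma .\tag{8.6}$$

Let $\pi_e$ and $\zeta_e$ be the sums of $\pi_j$ and $\zeta_j$ over those $j$ whose chain contains $e$. Averaging (8.6) gives $\sum_e2^{k(e)/2}d_e\pi_e\le\bar\gamma$. Define

$$U(\pi)=\bar\gamma\sum_e2^{-k(e)/2}d_e\,\pi_e\log\frac1{\pi_e}.$$

On each open face, omitting the links with $\pi_e=0$,

$$\mathcal D_U=\bar\gamma\sum_e2^{-k(e)/2}d_e\frac{|\zeta_e|^2}{\pi_e}.$$

Since $\sum_j\zeta_j=0$, we have $\sum_ja_j\zeta_j=\sum_eA_e\zeta_e$. The Cauchy–Schwarz inequality gives

$$\lambda^{-2}\Big|\sum_ja_j\zeta_j\Big|^2\le\Big(\sum_ed_e|\zeta_e|\Big)^2\le\Big(\sum_e2^{k(e)/2}d_e\pi_e\Big)\frac{\mathcal D_U}{\bar\gamma}\le\mathcal D_U .$$

Thus $U$ is an entropy. To bound it, use $x\log(1/x)\le x\log N_k+1/(\mathrm eN_k)$ and $d_e\le2^{-k(e)/2}\bar\gamma$:

$$U\le\bar\gamma^2\Big(\frac32\log2+\frac1{\mathrm e}\sum_{k\ge1}2^{-k}\Big)\le9\gamma^2 .$$

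**Second part.** It suffices to take for $F$ the $N$ given fields. Indeed, an entropy for them yields one for any finite subset of their convex hull, by composition with the linear map between the two simplices. The case $\lambda=\Lambda$ is trivial, so assume $\lambda<\Lambda$. Put

$$K=\frac{(\Lambda-\lambda)^2}{4\lambda\Lambda},\qquad c=\frac1\lambda+\frac1\Lambda,\qquad U(\pi)=K\sum_j\pi_j\log\frac1{\pi_j}\le K\log N,$$

and let $\bar a=\sum_j\pi_ja_j$. Since $\mathcal D_U=K\sum_j|\zeta_j|^2/\pi_j$, Young's inequality gives

$$c\,\theta^\top\sum_ja_j\zeta_j=c\sum_j\zeta_j^\top(a_j-\bar a)\theta\ \ge\ -\mathcal D_U-\frac{c^2}{4K}\,\theta^\top\Big(\sum_j\pi_ja_j^2-\bar a^2\Big)\theta .$$

From $(\Lambda I-a_j)(a_j-\lambda I)\ge0$ we get $\sum_j\pi_ja_j^2\le\lambda\Lambda(c\bar a-I)$. From $(c\bar a-2I)^2\ge0$ we get $\bar a^2\ge4c^{-2}(c\bar a-I)$. As $c^2\lambda\Lambda-4=4K$, the right side above is at least $-\mathcal D_U-\theta^\top(c\bar a-I)\theta$. This is (3.2).

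**Third part.** Let $U_0(y)$ be the supremum (3.1) restricted to $Y_0=y$. Then $0\le U_0\le\mathcal V$, and concatenating martingales gives

$$U_0(y)\ge\tfrac12U_0(y+h)+\tfrac12U_0(y-h)+\|h\|^2\qquad(y\pm h\in\mathcal C).$$

Being bounded and midpoint concave, $U_0$ is continuous on the relative interior of $\mathcal C$. Take a smooth probability density $\chi$ with compact support in that relative interior, and put

$$U_1(y)=(1-\varepsilon)^{-2}\int U_0\big((1-\varepsilon)y+\varepsilon y'\big)\chi(y')\,dy' .$$

This function is smooth on $\mathcal C$ and satisfies the same inequality. Hence $-U_1''[h,h]\ge2\|h\|^2$ for all $h$ parallel to $\mathcal C$.

Set $U(\pi)=\frac{\mathsf b}{2\lambda^2}U_1(\sum_j\pi_ja_j)$ and $h_l=\sum_j\zeta_j^la_j$. Each vector $h_le_l$ is supported in the block containing $l$, so

$$\Big|\sum_ja_j\zeta_j\Big|^2=\Big|\sum_lh_le_l\Big|^2\le\mathsf b\sum_l\|h_l\|^2\le\lambda^2\mathcal D_U .$$

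Thus (8.5) holds. Letting $\varepsilon\to0$ gives the claim. $\square$

### 8.3. Proof of Theorem 3.5

For $z=(z^0,z')\in\mathbb R\times\mathcal S_n$ and $y\in\mathcal C$, write $\langle y,z\rangle=z^0+\operatorname{Tr}(yz')$. For a smooth function $\varphi$, write $\mathsf D\varphi=(\varphi_t,\frac12\varphi_{xx})$.

The *elementary directions* are $E=(1,0)$ and $E=(0,\xi\xi^\top)$ with $|\xi|=1$. They satisfy $\langle y,E\rangle>0$. A *laminate* is a martingale $Z$ on a finite probability space with $Z_{k+1}-Z_k\in\mathbb RE_k$, where $E_k$ is an elementary direction known at time $k$. We denote terminal values by $Z_\infty$ and $Y_\infty$, and put $s=1/(p-1)$.

**First part.** We construct martingales with large weight. Given a dyadic martingale $Y$ in $\mathcal C$ and elementary directions $E_k$ known at time $k$, define its weight by

$$J=\prod_k\frac{\langle Y_k,E_k\rangle}{\langle Y_{k+1},E_k\rangle}.$$

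We claim that $\mathbb EJ^s$ can be arbitrarily large.

By hypothesis, $s\mathcal V/(8\Lambda^2)\ge3/4>\log2$. Choose a dyadic martingale $Y^\circ$ from a point $y_0$ whose increments satisfy $s\,\mathbb E\sum\|h_k\|^2/(8\Lambda^2)>\log2$.

A *cycle* first follows $Y_k=(y_0+Y_k^\circ)/2$ with directions $(0,\xi_k\xi_k^\top)$, where $|\xi_k^\top h_k\xi_k|=\|h_k\|$. It then takes one more step, with direction $(1,0)$, to $y_0$ or $Y^\circ_\infty$ with equal probabilities. This last step does not affect the weight. The weight $J_1$ of one cycle satisfies

$$\mathbb E\log J_1=-\frac12\,\mathbb E\sum_k\log\Big(1-\frac{\|h_k\|^2}{4(\xi_k^\top Y_k\xi_k)^2}\Big)\ge\frac{\mathbb E\sum_k\|h_k\|^2}{8\Lambda^2}.$$

By Jensen's inequality, $\mathbb EJ_1^s>2$. Start a new cycle whenever the last coin selects $y_0$, and stop otherwise. Allowing $i$ cycles gives $\mathbb EJ^s\ge(\frac12\mathbb EJ_1^s)^i$, which proves the claim.

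**Second part.** We turn these martingales into laminates with a small positive residual. Fix $(t,x)\in Q$ and put

$$\mathsf r(z)=w_t+z^0+H(t,x,w_x,w_{xx}+2z'),$$

with the derivatives of $w$ evaluated at $(t,x)$. The function $\mathsf r$ is continuous and concave, and $\mathsf r(0)\ge0$. There is $C_0>0$ such that $\mathsf r(z)\le C_0+\langle y,z\rangle$ for all $z$ and all $y\in\Sigma$, hence for all $y\in\mathcal C$.

Take $Y$, $E_k$ and $J$ from the first part, with filtration $(\mathcal F_k)$. Put $\Xi=J^s/\mathbb EJ^s$ and $N_k=C_0(\mathbb E[\Xi\mid\mathcal F_k]-1)$. Define $Z_0=0$ and $Z_{k+1}=Z_k+\tau_{k+1}E_k$, where

$$\tau_{k+1}\langle Y_{k+1},E_k\rangle=N_{k+1}-\langle Y_{k+1},Z_k\rangle .\tag{8.7}$$

Then $\langle Y_k,Z_k\rangle=N_k$ for every $k$. Consequently, the right side of (8.7) has conditional mean zero.

The measure $d\widetilde{\mathbb P}=J^{-1}d\mathbb P$ is a probability, with one-step densities $\langle Y_{k+1},E_k\rangle/\langle Y_k,E_k\rangle$. By (8.7), $Z$ is a laminate under $\widetilde{\mathbb P}$. Moreover $\mathsf r(Z_\infty)\le C_0+\langle Y_\infty,Z_\infty\rangle=C_0\Xi$. Since $sp-1=s$,

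$$\widetilde{\mathbb E}\,\mathsf r(Z_\infty)_+^p\le C_0^p\,(\mathbb EJ^s)^{1-p}.\tag{8.8}$$

This can be made arbitrarily small.

**Third part.** We remove the negative part of the residual. Let $\Psi(z)$ be the infimum of $\mathbb E|\mathsf r(Z_\infty)|^p$ over all laminates from $z$. Then $0\le\Psi\le|\mathsf r|^p$. By concatenation, $\Psi$ is convex on every line with an elementary direction.

On such a line, $\{\mathsf r\ge0\}$ is a closed interval, and $\Psi$ vanishes at its finite endpoints. Thus $\Psi\mathbf 1_{\{\mathsf r\ge0\}}$ is also convex on the line, and it is bounded by $\mathsf r_+^p$. Applying Jensen's inequality at each step of the laminate in (8.8) gives

$$\Psi(0)\le\widetilde{\mathbb E}\,\mathsf r(Z_\infty)_+^p .$$

Hence $\Psi(0)=0$.

**Fourth part.** We recall how laminates are realized by smooth functions. For every laminate from $0$, every continuous $\Phi$ and every $\varepsilon>0$, there is $\varphi\in C_c^\infty((0,1)^{n+1})$ with

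$$\int\Phi(\mathsf D\varphi)\le\mathbb E\,\Phi(Z_\infty)+\varepsilon .\tag{8.9}$$

We argue by induction on the number of steps. Suppose that the first step takes the values $\tau_lE$ with probabilities $p_l$. Take a 1-periodic step function equal to $\tau_l$ on an interval of length $p_l$, and mollify it slightly to obtain $\chi$. Since $\chi$ has mean zero, there are periodic functions $\chi_1,\chi_2$ with $\chi_1'=\chi_2''=\chi$. Let $0\le\psi\le1$ be a smooth cutoff equal to one on a subcube of nearly full measure. According to the type of $E$, put

$$\varphi_0=\psi\,j^{-1}\chi_1(jt)\qquad\text{or}\qquad\varphi_0=2\psi\,j^{-2}\chi_2(j\xi^\top x).$$

Then $\mathsf D\varphi_0=\psi\chi E+O(1/j)$, with $\chi$ evaluated at $jt$ or $j\xi^\top x$. For large $j$, this is bounded in terms of the laminate alone, and it equals $\tau_lE$ on open sets whose measures are as close to $p_l$ as we wish.

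Fill each of these sets, up to small measure, with finitely many disjoint cubes of spatial side $\varrho$ and duration $\varrho^2$. Let $\varphi_l$ be given by the induction hypothesis for the remaining steps and the function $\Phi(\tau_lE+\cdot)$. On a cube with corner $(t',x')$, add

$$\varrho^2\varphi_l\big((t-t')/\varrho^2,(x-x')/\varrho\big).$$

This scaling preserves the distribution of $\mathsf D\varphi_l$. The uncovered set has arbitrarily small measure and carries a bounded integrand, which proves (8.9).

**Fifth part.** Fix $\varepsilon>0$. By the third and fourth parts, every base point $(t,x)$ has a function $\varphi$ with $\int|\mathsf r(\mathsf D\varphi)|^p<\varepsilon$. The same $\varphi$ works at nearby base points, so finitely many functions suffice for all of $Q$.

Tile $Q$ by cubes of spatial side $1/j$ and duration $1/j^2$, leaving at most one thinner time slab. On each cube, add to $w$ a rescaled function chosen for its corner, and call the result $v_j$. Then $v_j(T,\cdot)=\phi$, the quantities $\mathsf Dv_j$ are bounded uniformly in $j$, and $v_j\to w$ and $(v_j)_x\to w_x$ uniformly. Uniform continuity of $H$ on compact sets gives

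$$\limsup_j\big\|(v_j)_t+H(\cdot,(v_j)_x,(v_j)_{xx})\big\|_p^p\le\varepsilon .$$

Take a diagonal sequence as $\varepsilon\to0$, and let $u_j$ be a Borel minimizer of the Hamiltonian of $v_j$. This is the required sequence.

Finally, $w=\phi-C(T-t)$ satisfies the hypothesis for every large $C$, and at most one of these functions equals $V$. Hence neither $p$ nor any smaller exponent is certifying. $\square$

### 8.4. Proof of Theorem 3.6

Part (b) follows from Proposition 3.3(3), Corollary 3.4 and Theorem 3.5. In part (a), $\Sigma$ is a 1-Lipschitz image of $\mathbb U$, so $\gamma_2(\Sigma)\le\gamma_2(\mathbb U)$. The upper bound then follows from Proposition 3.3(1) and Corollary 3.4.

For the lower bound we use two theorems of Talagrand (1987). See Talagrand (2014) for the equivalence of the definitions of $\gamma_2$, and Mendel and Naor (2013) for the form of the second theorem used here. Below, $c$ and $C$ denote positive absolute constants.

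- **(T1)** A centered Gaussian process $(\mathcal G_y)$ on a finite set $\mathbb Y$ satisfies $c\gamma_2(\mathbb Y)\le\mathbb E\max_y\mathcal G_y\le C\gamma_2(\mathbb Y)$, for the distance $\|\mathcal G_y-\mathcal G_{y'}\|_{L^2}$.
- **(T2)** Every finite metric space $(\mathbb Y,d)$ has a subset $\mathbb Y_0$ with $\gamma_2(\mathbb Y_0)\ge c\gamma_2(\mathbb Y)$ that carries an ultrametric $d'$ with $d'\le d\le Cd'$.

**First part.** We reduce to finite sets. Let $\mathbb Y_1\subset\mathbb Y_2\subset\cdots$ be finite with dense union in $\mathbb U$. By compactness, nearly optimal sets $T_k$ for the $\mathbb Y_i$ converge along a diagonal subsequence. Fatou's lemma gives $\gamma_2(\mathbb U)\le\sup_i\gamma_2(\mathbb Y_i)$.

By Theorem 3.5 and (T2), it now suffices to construct a covariance on $\mathbb U$ with $\mathcal V\ge c\gamma_2(\mathbb Y_0)^2$, for each finite $\mathbb Y_0\subset\mathbb U$ carrying such an ultrametric $d'$.

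**Second part.** We construct a random Lipschitz function. For each $k\ge1$, the closed $d'$-balls of radius $2^{-k}$ partition $\mathbb Y_0$. To each level $k$ and each of its balls, attach an independent variable uniform on $\{0,\frac12\}$. Let $\eta_k(u)$ be the variable of the ball containing $u$, and put

$$\psi(u)=\sum_{k\ge1}2^{-k}\eta_k(u).$$

If $2^{-k}<d'(u,u')\le2^{1-k}$, the balls of $u$ and $u'$ differ exactly from level $k$ onwards. Therefore

$$|\psi(u)-\psi(u')|\le2^{-k}\le d(u,u'),\qquad\mathbb E|\psi(u)-\psi(u')|^2\ge\frac{4^{-k}}8\ge c\,d(u,u')^2 .$$

Take independent copies $\psi_i$ and independent fair signs $\varepsilon_i$. The process $n^{-1/2}\sum_{i\le n}\varepsilon_i\psi_i$ converges in law to a Gaussian process on $\mathbb Y_0$ whose distance is at least $cd$. Its maximum is bounded in $L^2$, so the expected maxima converge as well. By (T1), for some $n$ and some realization of $\psi_1,\dots,\psi_n$,

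$$\mathbb E_\varepsilon\max_{u\in\mathbb Y_0}\sum_{i=1}^n\varepsilon_i\psi_i(u)\ge c\sqrt n\,\gamma_2(\mathbb Y_0).\tag{8.10}$$

**Third part.** Extend each $\psi_i$ to a 1-Lipschitz function from $\mathbb U$ to $[0,1]$, and set

$$a(u)=I+\operatorname{diag}\big(\psi_1(u),\dots,\psi_n(u)\big).$$

This covariance satisfies the conditions of part (a). Let $u^\sharp(\varepsilon_1,\dots,\varepsilon_n)$ attain the maximum in (8.10). Then $Y_k=\mathbb E[a(u^\sharp)\mid\varepsilon_1,\dots,\varepsilon_k]$ is a dyadic martingale in $\mathcal C$, and its increments satisfy

$$c\sqrt n\,\gamma_2(\mathbb Y_0)\le\sum_{i=1}^n\mathbb E\big[\varepsilon_ia_{ii}(u^\sharp)\big]=\sum_{i=1}^n\mathbb E\,(h_{i-1})_{ii}\le\sqrt{n\mathcal V}.$$

This proves the lower bound. For $\mathbb U\subset\mathbb R^m$, apply (T1) to $\mathcal G_u=u^\top Z$ on finite subsets. Together with the first part, this gives $\gamma_2(\mathbb U)\le C\mathsf w(\mathbb U)$, and the bound just proved for finite subsets gives $p^*(\mathbb U)\ge1+c\,\mathsf w(\mathbb U)^2$. Hence (1.1) holds. $\square$
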